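# On the p-median polytope of graphs with a description independent of p

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baïou and Barahona proved that the standard relaxation and the directed odd cycle inequalities describe the p-median polytope of a Y-free graph. They later determined all oriented graphs for which this holds for every p. We determine all such directed graphs, with antiparallel arcs allowed. We then go beyond these inequalities. A local condition, called narrowness, characterizes the directed graphs whose p-median polytopes all arise from a single linear system by adding the equation that fixes the number of centers. For every narrow graph we give such a system. It consists of clique, clique family, wheel and blossom inequalities, together with the facets of finitely many polytopes attached to sets of at most six nodes, which we do not list. The same system describes the uncapacitated facility location polytope of a narrow graph.

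## 1. Introduction

Let $G=(V,E)$ be a directed graph without loops or parallel arcs. We write $uv$ for an arc from $u$ to $v$. Both $uv$ and $vu$ may be present; if this never happens, $G$ is *oriented*. In the *p-median problem* one opens $p$ nodes as centers and assigns every other node to a center along an arc, at minimum cost. Its usual relaxation is

$$y(u)+\sum_{v:\,uv\in E}x(uv)=1\qquad(u\in V),\tag{1}$$
$$y(V)=p,\tag{2}$$
$$x(uv)\le y(v)\qquad(uv\in E),\tag{3}$$
$$x\ge0,\quad y\ge0.\tag{4}$$

The convex hull of the integer solutions is the *p-median polytope* $pMP(G)$. Omitting (2) gives the *uncapacitated facility location polytope* $UFLP(G)$. For each directed cycle $C$ of odd length, both satisfy the *odd cycle inequality*

$$x(C)\le(|C|-1)/2.\tag{5}$$

Let $PC_p(G)$ be the polytope defined by (1)–(5).

Baïou and Barahona [1] proved that $pMP(G)=PC_p(G)$ when $G$ is *Y-free*, that is, oriented and such that every node with a leaving arc has at most one entering arc. Stauffer [24] derived this from matching theory. Baïou and Barahona went on to treat restricted Y-graphs and bidirected paths [2], and to characterize the directed graphs for which (1)–(4) is integral for every $p$ [3]. The strongest extension of [1] that we know is their characterization of the *oriented* graphs with $pMP(G)=PC_p(G)$ for every $p$ [4, 5]. With Correa [6], they characterized, for a prize-collecting version, the graphs for which fixing the number of centers creates no fractional extreme point.

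We improve on these results in two directions. First, Theorem 8 characterizes *all* directed graphs with $pMP(G)=PC_p(G)$ for every $p$. Second, in each of the descriptions in [1–5] only equation (2) depends on $p$. Theorem 5 shows that a description of this kind exists exactly for the narrow graphs defined below, and Theorem 13 gives one for every narrow graph. So no description of this kind can cover a larger class. One part of our system is given only implicitly, as the facets of finitely many polytopes of dimension at most 18. That part is absent when $G$ has no wheel.

We use the known translation into a stable set problem [7, 15]. The link between claw-free graphs and cardinality constraints is due to Calvillo [10]. We rely on the theorems on quasi-line graphs of Chudnovsky and Seymour [13] and of Eisenbrand, Oriolo, Stauffer and Ventura [16]. Replacing a piece of a graph by small gadgets follows [8, 13, 17]. The gear and its inequalities are due to Galluccio, Gentile and Ventura [18], who also described the stable set polytopes of claw-free graphs with stability number at least four and no 1-join [19]. Section 5 overlaps with that work but does not use it: we identify the pieces that occur here and treat them directly.

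We need a few definitions. The sets of arcs leaving and entering $v$ are $\delta^+(v)$ and $\delta^-(v)$, and their other ends form $N^+(v)$ and $N^-(v)$. A *sink* has no leaving arc. A *junction* is a non-sink with at least two entering arcs. We call $G$ **narrow** if every junction $v$ has exactly two entering arcs and

$$\text{every } w\in N^+(v)\text{ satisfies } w\in N^-(v)\text{ or }N^+(w)\subseteq N^-(v).\tag{R}$$

A Y-free graph has no junction, so it is narrow. A *wheel* consists of distinct nodes $v,w,a,b$, the arcs $vw,wa,wb,av,bv$, and one more arc leaving $v$. The arc $vw$ is its *axle*. Subgraphs of $G$ need not be induced.

Section 2 presents the inequalities and the results we quote. Section 3 shows that narrowness is the right condition. Section 4 decides when the odd cycle inequalities suffice. Section 5 describes $pMP(G)$ for narrow graphs, and Section 6 deals with facility location.

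## 2. Valid inequalities

Two arcs *conflict* if they have the same tail, or if one enters the tail of the other. The *conflict graph* $H=H(G)$ has vertex set $E$ and joins conflicting arcs. We eliminate $y$ by (1). Then $UFLP(G)$ becomes the stable set polytope $\mathrm{STAB}(H)$, and (2) becomes $x(E)=|V|-p$. Subgraphs of $G$ correspond to induced subgraphs of $H$.

We write $\Gamma(h)$ for the neighborhood of a vertex $h$. The vertex is *simplicial* if $\Gamma(h)$ is a clique, and *bisimplicial* if $\Gamma(h)$ is a union of two cliques. A graph is *quasi-line* if all its vertices are bisimplicial. It is *claw-free* if no vertex has three pairwise nonadjacent neighbors.

**Lemma 1.** *Every point satisfying (1), (3), (4), (5) satisfies the clique inequalities $x(K)\le1$ of $H$. Conversely, nonnegativity and the clique inequalities imply (3) and (4).*

*Proof.* Three pairwise conflicting arcs with distinct tails form a directed triangle, and any two arcs of a directed triangle determine the third. So a clique with three distinct tails is a directed triangle. A clique with at most two tails lies in a set $\delta^+(v)$ or $\delta^+(v)\cup\{uv\}$. The inequalities of these sets are $y(v)\ge0$ and (3). ∎

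**Lemma 2.** *Let $G$ be narrow. An arc that is not an axle is bisimplicial. If $h=vw$ is an axle, then $\Gamma(h)$ consists of $av,wa,wb,bv$ and $\delta^+(v)\setminus\{h\}$. In this order they form a chordless 5-cycle with one vertex replaced by a clique.*

*Proof.* For $h=vw$ we have $\Gamma(h)\subseteq\delta^-(v)\cup\delta^+(v)\cup\delta^+(w)$. If $v$ is not a junction, use the cliques $\delta^-(v)\cup\delta^+(v)$ and $\delta^+(w)$.

Otherwise let $N^-(v)=\{a,b\}$, and put $K_a=\delta^+(v)\cup\{av\}$ and $K_b=\delta^+(v)\cup\{bv\}$. If $w=a$, use $K_b$ and $\delta^+(a)$. If $w\notin\{a,b\}$, then $N^+(w)\subseteq\{a,b\}$ by (R). Up to symmetry, use

- $K_a$ and $K_b$ if $N^+(w)=\emptyset$;
- $K_b$ and $\{wa,av\}$ if $N^+(w)=\{a\}$;
- $\{wa,av\}$ and $\{wb,bv\}$ if $N^+(w)=\{a,b\}$ and $\delta^+(v)=\{h\}$.

In the remaining case $h$ is an axle and $\Gamma(h)$ is as stated. ∎

We use the following valid inequalities for narrow graphs.

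*Wheel inequalities.* For an axle $h$,
$$2x(h)+x(\Gamma(h))\le2.\tag{6}$$

*Blossom inequalities.* Call clique and wheel inequalities *rows*. If a family of rows, with repetitions allowed, sums to $a\cdot x\le N$ with $N$ odd, then
$$\lfloor a/2\rfloor\cdot x\le(N-1)/2.\tag{7}$$
These imply (5). They also imply the *Edmonds inequalities* $x(T)\le k$, where each vertex of $T$ lies in at least two members of a family of $2k+1$ cliques.

*Clique family inequalities* [22]. Take $n$ cliques and an integer $2\le q\le n$, and let $r=n\bmod q$. Let $T$ be the set of vertices lying in at least $q$ of the cliques, and $T'$ the set of those lying in exactly $q-1$. Then
$$(q-r)\,x(T)+(q-r-1)\,x(T')\le(q-r)\lfloor n/q\rfloor.\tag{8}$$

*Local inequalities.* Let $U$ be a set of at most six nodes that contains the nodes $v,w,a,b$ of a wheel, and let $E_U$ be the set of arcs with tail in $U$. The local inequalities of $U$ are the facet-defining inequalities of $\mathrm{STAB}(H[E_U])$. Arcs with a common tail whose heads are sinks or lie outside $U$ are twins in $H[E_U]$, and can be merged into one variable. At most 18 variables remain. So the local inequalities come from a finite list that does not depend on $G$.

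A *linear* (*circular*) *interval graph* has its vertices in a linear (circular) order and comes with a family of intervals of that order. Two vertices are adjacent when some interval contains both. A *linear interval strip* is a linear interval graph with two *ends*, an initial and a final segment that are cliques. To *compose* disjoint strips, partition their ends into classes and make the union of each class a clique, called a *hub*.

Two disjoint cliques $A,B$ form a *nonlinear pair* if $A\cup B$ contains an induced 4-cycle and every other vertex is adjacent to all or none of $A$, and to all or none of $B$.

**Theorem 3 (known results).** *Let $H$ be an undirected graph.*

(a) [14, 12] *Suppose a facet of $\mathrm{STAB}(H)$ is not given by a nonnegativity or clique inequality, and let $T$ be the support of its inequality. The inequality also defines a facet of $\mathrm{STAB}(H[T])$. The graph $H[T]$ is connected, has no clique cutset and no simplicial vertex, and contains an odd hole or an odd antihole.*

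(b) [16] *If $H$ is quasi-line, then $\mathrm{STAB}(H)$ is described by nonnegativity, clique and clique family inequalities.*

(c) [13], see also [16]. *If $H$ is connected, quasi-line and not a fuzzy circular interval graph, then nonnegativity, clique and Edmonds inequalities suffice.*

(d) [13], in the form stated in [11]. *A connected quasi-line graph with no nonlinear pair is a circular interval graph or a composition of linear interval strips.*

About fuzzy circular interval graphs we need only the known fact that they have no induced *net*, which is a triangle with a pendant edge at each vertex.

**Lemma 4.** *If $H$ is connected, quasi-line and has a simplicial vertex, then $\mathrm{STAB}(H)$ is described by nonnegativity, clique and Edmonds inequalities. The same holds for induced subgraphs of $H$.*

*Proof.* Join the simplicial vertex to a leaf of a new net. The resulting graph is connected and quasi-line. Apply Theorem 3(c) and set the unwanted variables to zero. ∎

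## 3. The graphs with a description independent of p

**Theorem 5.** *For a directed graph $G$ the following are equivalent.*

(i) *$G$ is narrow.*

(ii) *$H(G)$ is claw-free.*

(iii) *$pMP(G)=UFLP(G)\cap\{y(V)=p\}$ for every $p$.*

(iv) *There is a convex set $Q$ with $pMP(G)=Q\cap\{y(V)=p\}$ for every $p$.*

*Proof.* Lemma 2 shows that (i) implies (ii). Conversely, three arcs entering $v$ form a claw with any arc leaving $v$. If $N^-(v)=\{a,b\}$ and (R) fails, there are arcs $vw,wt$ with $w,t\notin\{a,b\}$. Then $av,bv,wt$ form a claw with $vw$. So (ii) implies (i).

The rest is the principle of [10]; we include the argument. Assume (ii), and let $x\in\mathrm{STAB}(H)$ have $x(E)$ integer. Write $x$ as the mean of a random stable set $S$, with the mean of $|S|^2$ as small as possible. Suppose two sets $S_1,S_2$ that occur have $|S_2|\ge|S_1|+2$. Their symmetric difference induces paths and even cycles, and some path has one more vertex in $S_2$ than in $S_1$. Exchanging along this path keeps the sum of the two incidence vectors and decreases $|S_1|^2+|S_2|^2$, a contradiction. So the sizes differ by at most one. Their mean is an integer, so they are equal. This proves (iii), which implies (iv).

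Finally assume (iv), and suppose $h$ has pairwise nonadjacent neighbors $e_1,e_2,e_3$. The set $Q$ contains the solutions $\{h\}$ and $\{e_1,e_2,e_3\}$, and hence their midpoint, which has $x(E)=2$. Its $h$-coordinate is positive, but no stable pair in its support contains $h$. So it is not in $pMP(G)$ for $p=|V|-2$, a contradiction. ∎

In particular, subgraphs of narrow graphs are narrow.

## 4. When the odd cycle inequalities suffice

An **obstruction** is a set $X$ of arcs of one of the following kinds.

- $X$ induces in $H$ a chordless odd cycle of length at least five, and $X$ is not a directed cycle of $G$.
- $X$ induces in $H$ the complement of a chordless odd cycle of length at least seven.
- $X$ consists of the ten arcs of a bidirected 5-cycle.

It is *dominating* if every arc outside $X$ conflicts with some arc of $X$.

**Lemma 6.** *If $G$ is narrow and has no obstruction, then $\mathrm{STAB}(H)$ is described by nonnegativity, clique and odd cycle inequalities.*

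*Proof.* Take a facet that is not given by a nonnegativity or clique inequality, and delete the arcs outside its support. By Theorem 3(a), $H$ is connected, has no clique cutset or simplicial vertex, and contains an odd hole or antihole. Since there is no obstruction, $G$ has a directed cycle $D$ of odd length $n\ge5$. Write its arcs as $f_i=v_iv_{i+1}$, with indices modulo $n$, and put $b_i=v_{i+1}v_i$. It suffices to prove $E=D$.

**Claim 1.** *Every arc outside $D$ is some $b_i$, or goes from a junction on $D$ to a sink.*

Let $c\ne v_{i-1}$ belong to $N^-(v_i)$. By (R), $c$ is $v_{i+1}$ or $v_{i+2}$. In the second case, replacing $f_{i+1}$ by $v_{i+2}v_i$ in $D$ gives an odd hole with two arcs leaving $v_{i+2}$, which is an obstruction. So the only arcs with head on $D$ are the $f_i$ and possibly some $b_i$.

Let $O$ be the set of all other arcs. An arc of $O$ with tail off $D$ has no neighbor outside $O$. An arc of $O$ with tail $v_i$ has exactly the neighbors $f_{i-1},f_i$ in $D$.

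Suppose a path in $H[O]$ joins arcs with distinct tails $v_i,v_j$, and take a shortest one over all $i\neq j$. It has at least three vertices, and its inner vertices have tails off $D$. Each of the two paths of $D$ between $v_i$ and $v_j$ closes it to a hole of $H$. One of these holes is odd, and it has two arcs with the same tail. This is an obstruction.

So each component of $H[O]$ has exactly one tail $v_i$ on $D$. If $v_i$ is not a junction, the neighbors of the component lie in the clique $\{f_{i-1},f_i,b_{i-1}\}$, and we get a clique cutset. So $v_i$ is a junction. No arc enters $D$ from outside, so by (R) every out-neighbor of $v_i$ off $D$ is a sink. This proves the claim.

Let $S_i$ be the set of arcs from $v_i$ to sinks. Call $i$ *active* if $b_i\in E$ and either $S_i\neq\emptyset$ or $b_{i-1}\in E$. If $S_i\ne\emptyset$, then $v_i$ is a junction, so $i$ is active. If $b_i\in E$, then $i$ or $i+1$ is active, since otherwise $b_i$ is simplicial. Suppose $E\ne D$, so that some index is active.

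**Claim 2.** *After shifting the indices, $E\setminus D\subseteq\{b_0,b_1,b_2,b_3\}\cup S_1\cup S_2$.*

At an active index $i$ we can make a *detour*: replace $f_i$ in $D$ by $b_i$ and one arc of $S_i\cup\{b_{i-1}\}$. This gives a hole of length $n+1$. Two detours can be made together if their indices are at cyclic distance at least three. They can also be made together at $i$ and $i+2$ if $S_{i+2}\ne\emptyset$. In both cases we get an obstruction of length $n+2$.

Hence active indices are at distance at most two. Moreover, if $i$ and $i+2$ are active, then $S_{i+2}=\emptyset$, so $b_{i+1}\in E$ and $i+1$ is active. It follows that either $n=5$ and all indices are active, or there are at most three active indices and they are consecutive. The first case gives a bidirected 5-cycle. In the second, let 1 be the first active index. Then $S_3=\emptyset$, and the claim follows.

Now $v_4$ is not a junction. Adding an arc from $v_4$ to a new sink gives a narrow graph with no wheel, in which the new arc is simplicial. By Lemmas 2 and 4 our facet is an Edmonds inequality $x(E)\le k$. A single detour shows that $k\ge(n+1)/2$. But $E$ is covered by the $(n+1)/2$ cliques
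$$\{f_0,b_0,f_1\}\cup S_1,\quad\{b_1,f_2,b_2\}\cup S_2,\quad\{f_3,b_3,f_4\},\quad\{f_5,f_6\},\ \dots,\ \{f_{n-2},f_{n-1}\},$$
where absent arcs are omitted. So the inequality follows from clique inequalities, a contradiction. ∎

The next lemma explains the effect of equation (2). It holds in every quasi-line graph. Given $x$, call a vertex set $T$ *bad* if the restriction of $x$ to $T$ is not in $\mathrm{STAB}(H[T])$.

**Lemma 7.** *Let $H$ be quasi-line. Let $x\ge0$ satisfy the clique inequalities, with $x(V(H))$ an integer. If $x\notin\mathrm{STAB}(H)$, then there are a bad set $T$ and a vertex $u\notin T$ with no neighbor in $T$.*

*Proof.* We use induction on the number of edges. If $H$ is disconnected, some component is bad and we are done. Otherwise Theorem 3(d) leaves three cases.

**Case 1. $H$ has a nonlinear pair $A,B$.** We delete an edge, as in [16]. Choose weights $w\ge0$ such that $w\cdot x$ exceeds the weight of every stable set. Let $M$ be the largest weight of a stable set in $A\cup B$. Take an induced cycle $a_1a_2b_2b_1$ with $a_i\in A$ and $b_i\in B$. Its two diagonals are stable, so it has weight at most $2M$. Thus we may assume $w(a_1)+w(b_1)\le M$.

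Let $H'=H-a_1b_1$. In a stable set of $H'$ containing $a_1$ and $b_1$, this pair can be replaced by a stable subset of $A\cup B$ of weight $M$. So $x\notin\mathrm{STAB}(H')$.

The graph $H'$ is quasi-line. First let $z\notin A\cup B$ be adjacent to all of $A\cup B$. In a cover of $\Gamma(z)$ by two cliques of $H$, one contains $a_1$ and the other $b_2$. We may therefore put all of $A$ in the first and all of $B$ in the second. Other vertices outside $A\cup B$ are unaffected. Next, $\Gamma(a_1)$ contains the nonadjacent vertices $a_2,b_1$. So the neighbors of $A$ outside $A\cup B$ split into a clique complete to $A$ and a clique complete to $B$. Hence the vertices of $A$ are bisimplicial in $H'$, and likewise those of $B$.

Induction gives $T$ and $u$ for $H'$. Choose $T$ minimal. By Theorem 3(a), $H'[T]$ has no simplicial vertex. The set $T$ is also bad in $H$, so we are done unless, say, $u=a_1$ and $b_1\in T$. In that case $T$ contains no vertex of $A$ and no vertex outside $A\cup B$ that is adjacent to $A$. The vertices outside $A\cup B$ adjacent to $B$ but not to $A$ form a clique, since $H$ has no claw at $b_1$. So $b_1$ is simplicial in $H'[T]$, a contradiction.

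**Case 2. $H$ is a circular interval graph.** We use the rounding idea of [9]. On a circle of integer length $x(V(H))$, place consecutive half-open segments of lengths $x(v)$, in the given order. Choose $\theta$ uniformly in $[0,1)$, and select the vertices whose segments meet $\theta+\mathbb Z$. Each interval has total length at most one, so the selected set is stable. Its mean is $x$. So this case cannot occur.

**Case 3. $H$ is a composition of linear interval strips.** We may assume that ends are nonempty, because an empty end can be replaced by the first or last vertex, in a class of its own. We may also assume that ends in the same class are disjoint. Indeed, a strip whose two ends meet and share a class lies inside the hub, and can be split into one-vertex strips.

Extend every strip at each end $A$ by two new vertices: a vertex $a$ adjacent to $A$, and an *outer* vertex $a'$ adjacent to $a$. Compose the extended strips with the same classes, now using the outer vertices as ends. Call the result $H^+$. Extend $x$ by $x(a)=1-x(A)$ and $x(a')=x(A)$.

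Every clique of $H^+$ lies in a hub or in an interval of an extended strip, so the clique inequalities still hold. The inequalities of $A\cup\{a\}$ and $\{a,a'\}$ are tight. Hence, in any representation of $x$ by stable sets of $H^+$, the vertex $a'$ is chosen exactly when $A$ is met. Conversely, every stable set of $H$ extends to $H^+$ by this rule. So a union of strips is bad in $H$ if and only if the union of their extensions is bad in $H^+$.

Adding a vertex adjacent to exactly one hub shows that Lemma 4 applies to $H^+$. So there are a family $\mathcal F$ of $2k+1$ hubs and intervals, and a set $T$ covered at least twice by $\mathcal F$, with $x(T)>k$. Choose them with $k$ minimum. No two members $K,K'$ of $\mathcal F$ satisfy $K\cap T\subseteq K'$. Otherwise we could delete both and replace $T$ by $T\setminus K'$.

Let $t\in T$. Either $t$ is the first vertex of its extended strip and its hub is in $\mathcal F$, or some interval of $\mathcal F$ contains $t$ and an earlier vertex of $T$. For otherwise the members containing $t$ would have nested intersections with $T$. The same holds in the other direction. By iterating, every extended strip that meets $T$ is covered by $\mathcal F$, and both its hubs belong to $\mathcal F$.

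Let there be $m$ such strips, and let $Y$ be their union in $H$. The set $Y$ is bad. Let $R$ be the union of $Y$ and the hubs of $H$ at which these strips end. Each extension adds weight 2, and each outer vertex has the weight of its end. Therefore
$$k<x(T)\le x(R)+2m\le x\Big(\bigcup\mathcal F\Big)\le 2k+1-x(T)<k+1.$$
So $x(R)$ is not an integer, and $R\ne V(H)$. Any vertex $u\notin R$ has no neighbor in $Y$. ∎

**Theorem 8.** *Let $G$ be any directed graph. Then $pMP(G)=PC_p(G)$ for every $p$ if and only if $G$ is narrow, has no wheel, and every obstruction of $G$ is dominating.*

*Proof.* Assume the three conditions, and let $x\in PC_p(G)$. By Lemma 2, $H$ is quasi-line. Suppose $x\notin\mathrm{STAB}(H)$. Lemmas 1 and 7 give a bad set $T$ and an arc outside $T$ that conflicts with no arc of $T$. Then $T$ contains no obstruction, so it is not bad by Lemma 6. This contradiction shows that $x\in\mathrm{STAB}(H)$, and Theorem 5 gives $x\in pMP(G)$.

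Conversely, assume equality for every $p$. Then $G$ is narrow by Theorem 5. In the constructions below we use the following fact: if $x$ satisfies the clique inequalities and vanishes on an arc of an odd cycle, then (5) holds for that cycle, by pairing the other arcs.

If there is a wheel, put $x=1/3$ on its six arcs and $x=0$ elsewhere. The clique inequalities and (5) hold, and $x(E)=2$. But the left side of (6) is $7/3$.

Now let $X$ be an obstruction and $u\notin X$ an arc with no neighbor in $X$. Let $\omega$ be the clique number of $H[X]$, and put $x=1/\omega$ on $X$. For a hole or antihole with $2k+1$ vertices, $x(X)$ is $k+\frac12$ or $2+\frac1k$, and the stability number is $k$ or $2$, respectively. For the bidirected 5-cycle these two numbers are $10/3$ and $3$. So $x\notin\mathrm{STAB}(H)$.

As in [1, Section 5], let the extra arc absorb the fractional part: put $x(u)=\lceil x(X)\rceil-x(X)$, and $x=0$ elsewhere. A directed odd cycle $C$ in the support of $x$ lies in $X$. Then $X$ is not a hole, so $\omega\ge3$ and $x(C)\le|C|/3\le(|C|-1)/2$. Thus $x\in PC_p(G)\setminus pMP(G)$ for $p=|V|-x(E)$. ∎

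**Remark 9.** Holes alone do not give the characterization. The graph with arcs $av,ac,vc,cv,vw,cw,wa$ is narrow, has no wheel, and its conflict graph is the complement of a 7-cycle. The bidirected 5-cycle is also narrow with no wheel. Its conflict graph is the square of a 10-cycle, whose only odd holes are the two directed 5-cycles. After adding a disjoint arc, each graph has $pMP(G)\ne PC_p(G)$ for some $p$.

## 5. Description of pMP(G), when G is narrow

By Theorem 3(b), the remaining difficulty lies in the wheels. We use two small graphs, each with two distinguished cliques $A,B$, again called *ends*.

- A *wheel strip* $W(h;r_0,\dots,r_4)$ consists of a 5-cycle $r_0\dots r_4$ and an axle $h$ adjacent to all $r_i$. It may have one more vertex $e$, adjacent to $r_2,r_3,r_4$. Its ends are $A=\{r_0,r_1\}$ and $B=\{r_3,r_4,e\}$, with $e$ omitted if absent.
- A *gear* $Ge(h_1,h_2;s,t;s_1,t_1;s_2,t_2)$ has two adjacent axles $h_1,h_2$. For $i=1,2$, the vertex $h_i$ is adjacent to $s,t,s_i,t_i$, and $s\,s_i\,t_i\,t$ is a path. There are no other edges. Its ends are $A=\{s_1,t_1\}$ and $B=\{s_2,t_2\}$.

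An induced copy $P$ of one of these in a graph is a *special strip* if there are disjoint cliques $A',B'$ outside $P$, possibly empty, such that the edges leaving $P$ are exactly all edges from $A$ to $A'$ and from $B$ to $B'$.

**Lemma 10.** *Let $G$ be narrow, with at least seven non-sinks and at most one arc from each node to a sink. Suppose $H$ is connected and has no clique cutset. Then there are pairwise disjoint special strips that together contain all axles of $G$.*

*Proof.* Delete the sinks of $G$ and ignore directions. The resulting graph is 2-connected, because a cut node $c$ would give the clique cutset $\delta^+(c)$. Thus, for every set $Z$ of four or five non-sinks:

(∗) $Z$ has at least two non-sink neighbors outside $Z$, and at least two nodes of $Z$ have such neighbors.

Take a wheel on $v,w,a,b$. Then $N^-(v)=N^+(w)=\{a,b\}$. Rule (R) gives two facts.

(α) If $a$ or $b$ has an in-neighbor $d\ne w$, then $d=v$ or $N^+(v)=\{w,d\}$.

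(β) If $w$ has an in-neighbor $c\ne v$, then each $z\in\{a,b\}\setminus\{c\}$ has $N^+(z)\subseteq\{v,c\}$.

**Case 1. All out-neighbors of $v$ outside $Z=\{v,w,a,b\}$ are sinks.** By (α), the in-neighbors of $a$ and $b$ lie in $Z$. If $w$ had an in-neighbor $c\notin Z$, then by (β) it would be the only non-sink neighbor of $Z$. So no arc enters $Z$.

By (∗), both $a$ and $b$ have non-sink out-neighbors outside $Z$. By (R), neither is a junction. By (β), neither is $w$. So $v$ has exactly one further leaving arc $vo$, and $o$ is a sink. This gives line 1 of the table below.

**Case 2. Some non-sink $w'\notin\{w,a,b\}$ lies in $N^+(v)$.** By (R), $N^+(w')\subseteq\{a,b\}$, and we may assume $w'a\in E$. By (α),
$$N^+(v)=N^-(a)=\{w,w'\},\qquad N^-(b)\subseteq\{w,w'\}.$$
Put $Z=\{v,w,w',a,b\}$. Let $c$ and $c'$ be the in-neighbors of $w$ and $w'$ other than $v$, when they exist. By (R) at $a$, a non-sink out-neighbor of $a$ outside $Z$ is $c$ or $c'$.

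*Case 2.1. Either $w'b\in E$, or $c$ exists and $c\ne b$.* By (R) at $b$, or by (β), the same conclusion holds for the out-neighbors of $b$. By (∗), $c$ and $c'$ exist, are distinct, and lie outside $Z$. Rule (R) at $w$ and $w'$ gives $N^+(a)=\{v\}$.

If $w'b\in E$, then likewise $N^+(b)=\{v\}$, and we get line 2. Otherwise $N^+(b)$ is $\{v\}$ or $\{v,c\}$, giving lines 3 and 4. In line 4 we have $N^-(c)=\{b\}$, because (R) at a junction $c$ would force $ac\in E$.

*Case 2.2. $N^+(w')=\{a\}$ and $N^-(w)\subseteq\{v,b\}$.* The node $c'$ exists and lies outside $Z$, since otherwise only $b$ has non-sink neighbors outside $Z$. By (R) at $w'$, $N^+(a)\subseteq\{v,c'\}$.

If $N^+(a)=\{v\}$, we get line 5. Otherwise (β) gives $N^-(w)=\{v\}$, and (R) at $a$ gives $N^+(c')=\{w'\}$. This is line 6.

| | $P$ | $A'$ | $B'$ |
|---|---|---|---|
| 1 | $W(vw;\,wa,av,vo,bv,wb)$ | $\delta^+(a)\setminus P$ | $\delta^+(b)\setminus P$ |
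| 2 | $Ge(vw,vw';\,av,bv;\,wa,wb;\,w'a,w'b)$ | $\{cw\}$ | $\{c'w'\}$ |
| 3 | $W(vw;\,av,vw',bv,wb,wa)$ | $\{w'a\}$ | $\{cw\}$ |
| 4 | $Ge(vw,wb;\,wa,bv;\,av,vw';\,cw,bc)$ | $\{w'a\}$ | $\delta^+(c)\setminus P$ |
| 5 | $W(vw;\,vw',av,wa,wb,bv)$, with $e=bw$ if $bw\in E$ | $\{w'a\}$ | $\delta^+(b)\setminus P$ |
| 6 | $Ge(vw,av;\,wa,vw';\,wb,bv;\,ac',w'a)$ | $\delta^+(b)\setminus P$ | $\{c'w'\}$ |

In each line, the neighborhoods found above show that $P$ is a special strip with axle $vw$.

It remains to obtain disjointness. Let $h'$ be an axle outside a special strip $P$. If $h'$ had a neighbor $r$ in $P$, say in $A$, their common neighbors would lie in the clique $A\cup A'$. This contradicts Lemma 2. So $\Gamma(h')$ misses $P$.

Now let $P'$ be a special strip with axle $h'$. All its axles lie outside $P$, and hence so do their neighbors. The only other possible vertex of $P'$ is $e$. It has two nonadjacent neighbors outside $P$, so it is not in $P$. Thus $P\cap P'=\emptyset$, and the strips can be chosen one at a time. ∎

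Let $P$ be a wheel strip or a gear, and let $\chi^A,\chi^B$ be the incidence vectors of its ends. For a family $\mathcal F$ of rows of $P$ with sum $a\cdot x\le N$, put
$$\mathrm{val}(\mathcal F)=\big\lfloor(a+\chi^A+\chi^B)/2\big\rfloor\cdot x-\lfloor N/2\rfloor.$$
Call $\mathcal F$ even or odd according to the parity of $N$.

**Lemma 11.** *Let $x\ge0$ satisfy the clique, wheel and blossom inequalities of $P$. Then $x\in\mathrm{STAB}(P)$. Among random stable sets with mean $x$, let $\lambda$ be the least probability of meeting both ends, and $\mu$ the least probability of meeting at least one. Then some even family has value at least $\lambda$, and some odd family has value at least $\mu$.*

*Proof.* In formulas we write each vertex for its $x$-value. We list a clique in place of its inequality.

**Wheel strip.** We may assume that $e$ is present, giving it value zero if necessary.

In a graph with stability number two, a random stable set with mean $x$ corresponds to a fractional matching of nonadjacent pairs, with degrees at most $x$ and total at least $x(\text{all vertices})-1$. By duality and the half-integrality of fractional vertex covers, it exists if and only if
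$$2x(Q)+x(\text{common neighbors of }Q)\le2$$
for every clique $Q$, including $Q=\emptyset$. This description is due to W. Cook. If $Q$ contains a bisimplicial vertex, the inequality follows from two clique inequalities.

Add to $P$ a vertex $z$ adjacent to $A\cup B$. The new graph has stability number two, and only $h$ is not bisimplicial. So its polytope is given by nonnegativity, cliques, the wheel inequality and $x(P)+z\le2$.

The inequality $x(P)\le2$ is the blossom inequality of the five cliques $\{h,r_0,r_1\}$, $\{h,r_1,r_2\}$, $\{r_2,r_3,e\}$, $\{r_3,r_4,e\}$, $\{h,r_4,r_0\}$. Taking $z=0$ gives $x\in\mathrm{STAB}(P)$.

The largest feasible value of $z$ is $1-\mu$. So $\mu$ equals $x(K)$ for a clique $K\subseteq A\cup B$, or equals $x(P)-1$. In the first case use the family consisting of $K$. In the second use $\{h,r_1,r_2\}$, $\{r_2,r_3,e\}$, $\{h,r_0,r_4\}$.

The nonadjacent pairs of $P$ that do not meet both ends are $he$, $r_2r_0$ and $r_2r_4$. They carry a fractional matching of total
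$$\nu=\min(h,e)+\min(r_2,r_0+r_4).$$
It can be augmented continuously to a maximum one without lowering any degree; use augmenting paths in the bipartite double cover. Throughout, the degrees at $h$ and $r_2$ sum to at least $\nu$. Stop as soon as the total is at least $x(P)-1$. This gives $\lambda\le\max(0,\,x(P)-1-\nu)$. That maximum is the largest value of the empty family and the four families
$$A,\ B;\qquad\{h,r_0,r_1\},\{h,r_3,r_4\};\qquad\{r_1,r_2\},\{r_2,r_3,e\};\qquad\{h,r_1,r_2\},\{h,r_2,r_3\}.$$

**Gear.** Put $m_i=s_i+t_i$ and $\sigma=1-h_1-h_2-s-t$. The *state* of a stable set is its intersection with $\{h_1,h_2,s,t\}$. For some $\tau$, the states
$$\{h_1\},\ \{h_2\},\ \{s,t\},\ \{s\},\ \{t\},\ \emptyset$$
have probabilities $h_1,\ h_2,\ \tau,\ s-\tau,\ t-\tau,\ \sigma+\tau$.

The vertex $s_i$ can be added to the states $\{h_{3-i}\},\{t\},\emptyset$. The vertex $t_i$ can be added to $\{h_{3-i}\},\{s\},\emptyset$. For each end this is a transportation problem, with supplies $s_i,t_i$ and with the state probabilities as capacities. The clique inequalities give $s_i\le1-h_i-s$ and $t_i\le1-h_i-t$. So by the supply-demand theorem, $\tau$ is feasible exactly when
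$$\tau_0:=\max(0,-\sigma)\le\tau\le\min(s,\ t,\ 1-h_1-m_1,\ 1-h_2-m_2).$$
The clique and wheel inequalities show that $\tau_0$ is feasible. Hence $x\in\mathrm{STAB}(P)$.

For feasible $\tau$, a partial assignment of the supplies of one end can be completed without lowering the load of any state, by augmenting paths. Given the state, the two ends can be coupled arbitrarily, since there is no edge between them.

To bound $\lambda$, take $\tau=\tau_0$ and send a maximum flow from all four supplies together into the states. By the preceding paragraph, the probability of meeting some end can be made at least the flow value. The minimum cut gives this value as
$$\min(m_1+m_2,\ \ t_1+t_2+1-s,\ \ s_1+s_2+1-t,\ \ 1-\tau_0).$$
Subtracting from $m_1+m_2$ yields
$$\lambda\le\max\big(0,\ \ s_1+s+s_2-1,\ \ t_1+t+t_2-1,\ \ m_1+m_2-1,\ \ x(P)-2\big).$$
These are the values of five even families: the empty one; $\{s_1,s\},\{s,s_2\}$; $\{t_1,t\},\{t,t_2\}$; $A,B$; and the two wheel inequalities.

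To bound $\mu$, put $\bar s=\min(s_1,s_2)$, $\bar t=\min(t_1,t_2)$ and $\bar m=\min(m_1,m_2)$. Load both ends equally on the states $\{t\}$, $\{s\}$ and then $\emptyset$. They can then be met together with probability at least $\min(\bar m,f(\tau))$, where
$$f(\tau)=\min(t-\tau,\bar s)+\min(s-\tau,\bar t)+\sigma+\tau=\sigma+\min(s+t-\tau,\ s+\bar s,\ t+\bar t,\ \bar s+\bar t+\tau).$$

Let $\tau^*=\min(s-\bar t,\ t-\bar s)$. If $\bar s+\bar t=\bar m$ or $\tau^*\le\tau_0$, take $\tau=\tau_0$. The last term of $f$ can then be omitted from $\min(\bar m,f(\tau))$.

Otherwise each end attains one of the minima $\bar s,\bar t$. If $s_i=\bar s$, the clique $\{h_i,t,t_i\}$ gives $\tau^*\le t-s_i\le1-h_i-m_i$. The case $t_i=\bar t$ is symmetric. So $\tau^*$ is feasible, and $f(\tau^*)=\sigma+\min(s+\bar s,\ t+\bar t)$.

In both cases the two ends can be met together with probability at least
$$\min(\bar m,\ \ \sigma+s+t-\tau_0,\ \ \sigma+s+\bar s,\ \ \sigma+t+\bar t).$$
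Subtract this from $m_1+m_2$. Then $\mu$ is at most one of the following values, where $\{i,j\}=\{1,2\}$, or one obtained by exchanging the letters $s$ and $t$.

| Value | Odd family |
|---|---|
| $m_i$ | $\{s_i,t_i\}$ |
| $m_1+m_2+h_1+h_2-1$ | $\{h_1,s_1,t_1\},\ \{h_1,h_2\},\ \{h_2,s_2,t_2\}$ |
| $m_1+m_2+2h_1+2h_2+s+t-2$ | both wheel inequalities and $\{h_1,h_2\}$ |
| $t_i+m_j+h_1+h_2+t-1$ | $\{t_i,h_i,t\},\ \{h_1,h_2,t\},\ \{h_j,s_j,t_j\}$ |

This completes the proof. ∎

**Proposition 12.** *Let $H$ be a connected graph with $r$ disjoint special strips, such that all other vertices are bisimplicial. Suppose that $r\ge1$ or that $H$ has a simplicial vertex. Then $\mathrm{STAB}(H)$ is described by nonnegativity, the clique inequalities, the wheel inequalities of the axles of these strips, and the blossom inequalities formed from these rows.*

*Proof.* We use induction on $r$. The case $r=0$ is Lemma 4. Let $x$ satisfy the listed inequalities. Take one strip $P$, with $A,B,A',B'$ as in the definition and $\lambda,\mu$ as in Lemma 11.

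For $k=3,4$, form $H^k$ by replacing $P$ with a path $e_1\dots e_k$. Join $e_1$ to $A'$ and $e_k$ to $B'$, and add a simplicial vertex $z$ adjacent to $e_1$ and $e_2$. In the neighborhood of any old vertex, at most one end of $P$ is replaced by a single vertex. So the other strips remain special, the other vertices remain bisimplicial, and the induction hypothesis applies to $H^k$.

Define $x^k$ to agree with $x$ outside $P$, to vanish at $z$, and to take on the path the values
$$k=3:\quad x(A),\ \ 1-x(A)-x(B)+\lambda,\ \ x(B);$$
$$k=4:\quad x(A),\ \ 1-x(A),\ \ \mu-x(B),\ \ x(B).$$
These values sum to $1+\lambda$ and $1+\mu$, respectively. The vector $x^k$ is nonnegative and satisfies the clique and wheel inequalities of $H^k$.

**Claim.** $x^k\in\mathrm{STAB}(H^k)$.

Otherwise $x^k$ violates a facet-defining blossom inequality. We may take its cliques to be maximal. No row is repeated, since otherwise the inequality would be the sum of that row and another valid inequality. By Theorem 3(a), the graph induced by its support has no simplicial vertex. So the support omits $z$ and contains all or none of the path. If it contains none, deleting the new vertices from the cliques gives a blossom inequality of $H$ violated by $x$.

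So the support contains the whole path. Each $e_i$ lies in exactly two maximal cliques and in no wheel inequality. Thus the family contains $A'\cup\{e_1\}$, $B'\cup\{e_k\}$ and the $k-1$ maximal cliques through the edges of the path. Each $e_i$ has coefficient one.

Replace the first two cliques by $A'\cup A$ and $B'\cup B$. Replace the other $k-1$ by the family $\mathcal F$ of Lemma 11, even if $k=3$ and odd if $k=4$. We obtain a blossom inequality of $H$. Its violation by $x$ exceeds the previous violation by $\mathrm{val}(\mathcal F)-\lambda$ or $\mathrm{val}(\mathcal F)-\mu$, which is nonnegative. This contradiction proves the claim.

Each $x^k$ now gives a random stable set $S$ of $H-P$ with mean $x$, together with two events $\mathcal A=\{e_1\text{ is chosen}\}$ and $\mathcal B=\{e_k\text{ is chosen}\}$. They have probabilities $x(A)$ and $x(B)$. The set $S$ misses $A'$ on $\mathcal A$, and misses $B'$ on $\mathcal B$.

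For $k=3$, choosing $e_2$ excludes both events, so $\Pr(\mathcal A\cap\mathcal B)\ge\lambda$. For $k=4$, exactly one of $e_1,e_2$ is always chosen. So choosing $e_3$ implies $\mathcal A$ and excludes $\mathcal B$. This gives
$$\Pr(\mathcal A\cap\mathcal B)\le\lambda':=x(A)+x(B)-\mu.$$
Since $\lambda\le\lambda'$, some mixture of the two distributions has $\Pr(\mathcal A\cap\mathcal B)\in[\lambda,\lambda']$.

This interval is exactly the range of the probability that a random stable set $S_P$ of $P$ with mean $x$ meets both ends. So we can choose $S_P$ and couple it with $S$ in such a way that it meets $A$ exactly on $\mathcal A$, and $B$ exactly on $\mathcal B$. Then $S\cup S_P$ is stable in $H$ and has mean $x$. ∎

**Theorem 13.** *Let $G$ be narrow. For every $p$, the polytope $pMP(G)$ is described by (1)–(4) together with the clique, wheel, blossom, clique family and local inequalities. If $G$ has no wheel, then (1)–(4) and the clique and clique family inequalities suffice.*

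*Proof.* By Theorem 5, it is enough to show that these inequalities and nonnegativity describe $\mathrm{STAB}(H)$. If $G$ has no wheel, this follows from Lemma 2 and Theorem 3(b).

In general, take a counterexample $(G,x)$ with as few arcs as possible. Every inequality of our system for a subgraph of $G$ is implied by the system for $G$. So a facet violated by $x$ has full support. By Theorem 3(a), $H$ is connected and has no clique cutset.

Two arcs from the same node to sinks are adjacent twins in $H$. Suppose there are two such arcs. Delete one and add its value to the other. Each inequality of the smaller graph extends to $G$ by giving the twins equal coefficients, so the new point satisfies its system. It is therefore a convex combination of stable sets. Splitting the twins again shows that $x\in\mathrm{STAB}(H)$, a contradiction. Hence each node has at most one arc to a sink.

We know that $G$ has a wheel. If $G$ has at most six non-sinks, their local inequalities describe $\mathrm{STAB}(H)$. Otherwise Lemmas 2 and 10 show that Proposition 12 applies. Both cases give $x\in\mathrm{STAB}(H)$, a contradiction. ∎

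## 6. The uncapacitated facility location polytope

**Theorem 14.** *Let $G$ be narrow. Then $UFLP(G)$ is described by the system of Theorem 13 without (2). It is described by (1), (3), (4), (5) if and only if $G$ has no obstruction.*

*Proof.* The first statement was established in the proof of Theorem 13. For the second, Lemmas 1 and 6 give sufficiency. For necessity, use the point equal to $1/\omega$ on an obstruction and zero elsewhere, as in the proof of Theorem 8. ∎

**Theorem 15.** *On narrow graphs, the p-median problem and the uncapacitated facility location problem can be solved in polynomial time, for arbitrary rational costs.*

*Proof.* One can optimize over the stable set polytope of a claw-free graph in polynomial time [21]. By the equivalence of optimization and separation [20], one can also find an optimal extreme point of its intersection with (2). By Theorem 5, this point is integral. ∎

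**Remark 16.** For Y-free graphs the description in [1] has polynomial size. For narrow graphs this is impossible, even with additional variables. Take nodes $1,\dots,n$, with $n$ even. For each pair $i,j$, add a node $m_{ij}$ with arcs from $i$ and $j$ and an arc to a common sink. This graph is narrow and has no wheel. For $p=n/2+1$, consider the face of $pMP(G)$ given by $y(i)=0$ and $x(i\,m_{ij})=x(j\,m_{ij})=y(m_{ij})$. It projects onto the perfect matching polytope of $K_n$. By Rothvoss's theorem [23], every linear extended formulation of $pMP(G)$ therefore has $2^{\Omega(n)}$ inequalities.
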